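# The Sparse Vector Technique from the Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) compares arbitrarily many queries with a noisy threshold, at a privacy cost that does not grow with the number of negative answers. Lyu, Su and Li proved that one threshold noise, with a scale independent of the cutoff $c$, suffices for all $c$ positive answers. The existing proofs that we know of shift the noise so that a run on one dataset becomes a run on its neighbor. We show that this step can be dropped. Once the largest rejected noisy value is subtracted from every comparison, each output of SVT is a fixed event about the Laplace mechanism on at most $c+1$ queries. The theorem follows by reading off their sensitivities. The proof gives the original constants, allows adaptive queries, and covers monotonic queries without a case analysis.

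## 1 Introduction

Most proofs of differential privacy (DP) are routine: one computes some sensitivities, applies the Laplace mechanism, and adds up the costs. The Sparse Vector Technique (SVT) [7, 9, 15] is the standard example of an algorithm that needs more. It receives a stream of queries, reports whether each is above ($\top$) or below ($\bot$) a noisy threshold, and stops after $c$ answers of $\top$. The routine analysis charges for every query, whereas the true cost does not depend on the length of the stream. Barthe et al. describe the proof, already for $c=1$, as "non-compositional and notoriously tricky" [1].

Lyu, Su and Li [13] examined several incorrect versions of SVT and proposed a correct one that uses less noise than the textbook version [8]. Their main theorem states that this version is $\epsilon$-DP. They write the probability of an output as an integral, bound three factors separately, and shift the variable of integration. The simplest other proof that we know of is by *randomness alignment* [18, 4] or, similarly, by coupling [2, 10]. It builds a map between the noise vectors of two runs, checks that the map preserves both kinds of answers, and bounds its effect on probabilities.

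The goal of this paper is to show that the routine analysis is enough, provided that it is applied to one output at a time. Our contributions are as follows.

1. We prove the main theorem of [13] in a few lines. We use only the privacy of the Laplace mechanism and the fact that taking a maximum does not increase sensitivity.
2. We obtain from the same argument the two extensions in [13], to numerical answers and to monotonic queries.

The idea of summarizing the negative queries by their maximum is not ours. It appears in the proof of Dwork and Roth for $c=1$ [8], where it sets up a change of variables. Our step is to treat this maximum as part of the *queries*, after which no change of variables is needed.

Section 2 gives background, and Section 3 gives the proof. Section 4 treats the extensions. Section 5 compares the proof with alignment, Section 6 discusses related work, and Section 7 concludes.

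## 2 Background

We write $D\simeq D'$ for neighboring datasets.

**Definition 1 ($\epsilon$-DP [6]).** A mechanism $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in S]\le e^{\epsilon}\Pr[\mathcal A(D')\in S]$ for all $D\simeq D'$ and all measurable $S$.

A real function $f$ *has sensitivity* $\Delta$ if $|f(D)-f(D')|\le\Delta$ whenever $D\simeq D'$. The distribution $\mathsf{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. We need two standard facts.

**Fact 1 (Laplace mechanism [6]).** *If $f_0,\dots,f_k$ have sensitivities $\Delta_0,\dots,\Delta_k$, and $\eta_j\sim\mathsf{Lap}(b_j)$ are independent, then $D\mapsto(f_j(D)+\eta_j)_j$ is $\left(\sum_j\Delta_j/b_j\right)$-DP.*

Indeed, at any point $y$, the logarithm of the ratio of the two densities is
$$\sum_j\frac{|y_j-f_j(D')|-|y_j-f_j(D)|}{b_j}\le\sum_j\frac{\Delta_j}{b_j}.$$

**Fact 2.** *If each of finitely many numbers changes by an amount in $[\alpha,\beta]$, then so does their maximum.*

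Indeed, take maxima in $x_i+\alpha\le x_i'\le x_i+\beta$.

**The interactive setting.** An analyst chooses each query and threshold as a measurable function of the earlier answers. As usual, we fix the analyst's coins, since one can average over them afterwards.

We may also assume that the stream has $n$ queries, where $n$ is arbitrary. A shorter stream can be padded with constant queries whose answers are discarded. For an infinite stream, the DP inequality extends from events about finitely many answers to all events, by the monotone class theorem.

## 3 Privacy of SVT

With $\epsilon_1=\epsilon_2=\epsilon/2$, the following is Algorithm 1 of [13]. All noise variables are independent, and we regard them as drawn in advance.

> **Algorithm 1 (SVT of Lyu, Su and Li).**
>
> *Input:* a dataset $D$, queries $q_1,q_2,\dots$ of sensitivity $\Delta$, thresholds $T_1,T_2,\dots$, and a cutoff $c$.
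>
> 1. Draw $\rho\sim\mathsf{Lap}(\Delta/\epsilon_1)$.
> 2. For $i=1,2,\dots$, draw $\nu_i\sim\mathsf{Lap}(2c\Delta/\epsilon_2)$. Output $a_i=\top$ if $q_i(D)+\nu_i\ge T_i+\rho$, and $a_i=\bot$ otherwise.
> 3. Stop as soon as $\top$ has been output $c$ times.

### 3.1 Privacy Proof for Alg. 1

**Theorem 1 (Theorem 2 of [13]).** *Alg. 1 is $(\epsilon_1+\epsilon_2)$-DP.*

*Proof.* Fix a possible output $\mathbf a$. It determines the functions $r_i=q_i-T_i$ and the sets $I_\bot$ and $I_\top$ of negative and positive positions, with $|I_\top|\le c$. Condition on $(\nu_i)_{i\in I_\bot}$, and put
$$M(D)=\max_{i\in I_\bot}\big(r_i(D)+\nu_i\big).$$
The output is $\mathbf a$ exactly when $M(D)<\rho$ and $\rho\le r_i(D)+\nu_i$ for all $i\in I_\top$. Subtract $M(D)$ throughout. In terms of
$$Y=-M(D)+\rho,\qquad Z_i=\big(r_i(D)-M(D)\big)+\nu_i\quad(i\in I_\top),$$
the condition reads
$$0<Y\quad\text{and}\quad Y\le Z_i\ \text{ for all } i\in I_\top. \tag{1}$$
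(If $I_\bot$ is empty, take $M=0$ and omit $0<Y$.)

By Fact 2, $-M$ has sensitivity $\Delta$, so each $r_i-M$ has sensitivity $2\Delta$. The vector $(Y,(Z_i))$ is the Laplace mechanism applied to these functions. By Fact 1, its privacy cost is
$$\frac{\Delta}{\Delta/\epsilon_1}+|I_\top|\,\frac{2\Delta}{2c\Delta/\epsilon_2}\le\epsilon_1+\epsilon_2 .$$
Hence the probability of (1) on $D$ is at most $e^{\epsilon_1+\epsilon_2}$ times its probability on any $D'\simeq D$. Average over $(\nu_i)_{i\in I_\bot}$ and sum over $\mathbf a\in S$. ∎

The conditioning is legitimate because $\mathbf a$ is fixed before any noise is examined. Thus $I_\bot$ is a deterministic set, and $\rho$ and $(\nu_i)_{i\in I_\top}$ remain independent Laplace variables. We never condition on the event that the output is $\mathbf a$.

The proof also accounts for the two noise scales. The negative queries, however many there are, form the single query $-M$, which is protected by $\rho$. Each positive query is measured relative to $M$, which doubles its sensitivity.

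### 3.2 Privacy Properties of Other Variants

If the query noise has scale $b$, the proof bounds the cost of an output with $k$ positive answers by $\epsilon_1+2k\Delta/b$. This helps to explain the variants studied in [13].

**Less query noise.** Lee and Clifton [11] take $\epsilon_1=\epsilon/4$ and $b=4\Delta/(3\epsilon)$. The bound becomes $(1+6c)\epsilon/4$, as stated in [13].

**No cutoff.** In [3] and [16], $k$ is unbounded, and in [16] there is also no query noise. The argument gives no finite bound.

**Releasing the noisy value.** The variant in [14] outputs $q_i(D)+\nu_i=Z_i+T_i+M(D)$. This expression involves the unprotected value $M(D)$, so Fact 1 does not cover it. Counterexamples for this variant and for those without a cutoff are given in [13].

**Releasing the gap.** In contrast, the gap $q_i(D)+\nu_i-(T_i+\rho)$ equals $Z_i-Y$, so any condition on the gaps can be appended to (1). For queries fixed in advance, this recovers the result of Wang et al. [17] that gaps can be released at no extra cost.

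## 4 Extending the Proof

### 4.1 SVT with Numerical Answers

The general algorithm of [13], their Algorithm 7, spends a further budget $\epsilon_3$ on estimates of the positive queries. For $\epsilon_3=0$ it is Alg. 1. For $\epsilon_3>0$ it is the following.

> **Algorithm 2.** Run Alg. 1, but replace each answer $\top$ by $a_i=q_i(D)+\xi_i$, with fresh noise $\xi_i\sim\mathsf{Lap}(c\Delta/\epsilon_3)$.

If the queries do not depend on the released numbers, privacy follows from Theorem 1 by sequential composition. The proof below allows such dependence.

**Theorem 2 (Theorem 4 of [13]).** *Alg. 2 is $(\epsilon_1+\epsilon_2+\epsilon_3)$-DP.*

*Proof.* Fix a pattern $(I_\bot,I_\top)$. An output $\mathbf a$ with this pattern determines the queries and thresholds. Let $p_D(\mathbf a)$ be the probability, over $\rho$ and the $\nu_i$, that the comparisons for these queries follow the pattern. The proof of Theorem 1 gives $p_D(\mathbf a)\le e^{\epsilon_1+\epsilon_2}p_{D'}(\mathbf a)$.

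Let $h$ be the density of $\xi_i$. On outputs with this pattern, the numerical answers have density
$$p_D(\mathbf a)\prod_{i\in I_\top}h\big(a_i-q_i(D)\big). \tag{2}$$
To see this, first answer the analyst according to the pattern, using the $\xi_i$ and making no comparisons. By the chain rule, the resulting $\mathbf a$ has density $\prod_{i\in I_\top} h(a_i-q_i(D))$, and it is independent of $\rho$ and the $\nu_i$. The real run has the given pattern exactly when the comparisons for these queries follow it, and in that case the real output is $\mathbf a$.

Each of the at most $c$ factors $h(a_i-q_i(D))$ is at most $e^{\epsilon_3/c}h(a_i-q_i(D'))$. So (2) is at most $e^{\epsilon_1+\epsilon_2+\epsilon_3}$ times its value on $D'$. Integrate over the outputs in $S$ with this pattern, and sum over patterns. ∎

### 4.2 SVT for Monotonic Queries

The queries are *monotonic* if, for each $D\simeq D'$, either $q_i(D)\le q_i(D')$ for all $i$, or $q_i(D)\ge q_i(D')$ for all $i$. In the interactive setting this is required along every sequence of answers. Half of the query noise then suffices.

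**Theorem 3 (Theorem 5 of [13]).** *For monotonic queries, Theorems 1 and 2 hold with $\nu_i\sim\mathsf{Lap}(c\Delta/\epsilon_2)$.*

*Proof.* For $D\simeq D'$, all the changes $r_i(D')-r_i(D)$ lie in one interval of length $\Delta$ that contains $0$. By Fact 2, so does $M(D')-M(D)$. Hence $r_i-M$ has sensitivity $\Delta$ rather than $2\Delta$, and both proofs apply with half the query noise. ∎

## 5 Reduction versus Alignment

We compare our proof with the alignment proof in its shortest form [18, Section 2.3], leaving aside the type system built around it. That proof fixes $\mathbf a$ and then takes four steps.

1. Choose a map on noise vectors: add $\Delta$ to $\rho$, and add $2\Delta$ to $\nu_i$ for $i\in I_\top$.
2. Check that each $\bot$ on $D$ remains $\bot$ on $D'$ under the new noise.
3. Check that each $\top$ on $D$ remains $\top$ on $D'$ under the new noise.
4. Change variables along the map, and bound the ratio of the densities.

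For monotonic queries, the constant shifts depend on the direction in which the queries move. The argument must then be made twice, as it is in [13].

| | Proof in [13] | Alignment | This paper |
|---|---|---|---|
| Auxiliary object | two products of probabilities | a map between two runs | one maximum |
| Change of variables | yes | yes | none |
| Comparisons rechecked on $D'$ | $\bot$ and $\top$ | $\bot$ and $\top$ | none |
| Monotonic queries | two cases | two maps | one sensitivity bound |

The alignment proof is itself short, so the saving is more in ideas than in lines. Our proof conditions once and rewrites the event exactly, on a single dataset. The neighboring dataset enters only through sensitivities and Fact 1. A reader who knows the Laplace mechanism needs no further technique. The work has not been moved into Fact 1, whose one-line proof compares two densities at the same point.

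The reduction is consistent with the observation in [2, 18] that composing the steps of SVT gives a poor bound. We use a different Laplace mechanism for each output, which is allowed because pure DP can be checked output by output. For the same reason, the argument does not by itself transfer $(\epsilon,\delta)$-DP guarantees, since the $\delta$'s would add up over the outputs.

## 6 Related Work

SVT originates with Dwork et al. [7] and was developed in [15, 9]. Theorems 1–3 are due to Lyu, Su and Li [13]. Our contribution is only their proof.

The closest argument is that of Dwork and Roth [8, Theorem 3.23] for $c=1$. They fix the noise of the negative queries and use the sensitivity of their maximum, and we take both ideas from them. They then make a substitution, depending on both datasets, in a double integral. Equating our $(Y,Z_i)$ on $D$ and on $D'$ recovers a substitution of that kind. Ding et al. [4] use a similar alignment for Noisy Top-$k$, which preserves each winner's margin over the best loser. Their bounds on its cost, in both the general and the monotonic case, correspond to our sensitivity bounds for $r_i-M$.

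Barthe et al. [2] isolated the principle of proving privacy one output at a time, and verified SVT by approximate couplings; see also [1, 10]. Zhang and Kifer [18] and Wang et al. [17] turned alignment into a verification method. Zhu and Wang [19] use the privacy of noise-adding mechanisms as a black box in a Rényi-DP analysis of SVT, in combination with a shift of the threshold. Other noise distributions are studied in [5, 12]. We have not found the exact reduction (1) to the Laplace mechanism in earlier work.

## 7 Conclusion

For each output of SVT, conditioning on the noise of the negative queries and subtracting their maximum leaves a fixed event about the Laplace mechanism on at most $c+1$ queries. The privacy theorem of Lyu, Su and Li is then a sensitivity calculation. Its extensions to numerical answers and to monotonic queries follow with their original constants.
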